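# Personalizing Many Decisions When Some Are Never Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-armed linear contextual bandit with $d$-dimensional Gaussian contexts, when the $k\times d$ parameter matrix has low rank $r$. Existing logarithmic regret bounds for this problem require every arm to be optimal for some context. We remove this requirement and determine the local minimax regret at every matrix, up to factors independent of the horizon $T$. It is either $\log T$ or $T^{1/(j+2)}$, where the integer $j$ can be read from the convex hull of the rows. One algorithm (HULL-Bandit) attains all of these rates. At a generic matrix with a never-optimal arm, the regret is $\log T$ if the rank is known and $T^{1/(r+2)}$ if it is overestimated by even one. Adapting to the rank is impossible, and we find the resulting trade-off up to logarithmic factors.

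## 1 Introduction

An online experiment with many treatments usually contains some that are not the best choice for any user. The experimenter does not know which ones they are, and finding out has a cost. Contextual bandits measure this cost by regret.

For linear rewards and i.i.d. contexts, regret of order $\log T$ was obtained in [8] and extended to more arms and higher dimensions in [4, 5]. Hamidi, Bayati and Gupta [10] assume that the matrix of arm parameters has rank $r$. Their REAL-Bandit algorithm takes $r$ as an input and has polylogarithmic regret, with a stated scaling of $r^2(k+d)$. In this picture the rank affects only the factor in front of the logarithm.

The multi-arm results rest on an *arm optimality* assumption. Each arm is either optimal on a set of positive probability, or worse than the best arm by $h|x|$ at every context $x$. Low rank conflicts with the second alternative, because all arms tie at contexts orthogonal to the row space. For Gaussian contexts and $r<d$, the assumption therefore says that every row is a vertex of the convex hull of the rows. Yet of many points in few dimensions, typically few are vertices.

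We ask what a never-optimal arm costs in a low-rank problem, and how much of that cost is saved by knowing the rank.

**Contributions.** *(1) A classification of all instances:* The local minimax regret is always of order $T^{1/2},T^{1/3},T^{1/4},\dots$ or $\log T$, and one algorithm attains the right order everywhere (Theorem 1). To see where the exponents come from, consider an arm that protrudes by $\delta$ from a $j$-dimensional face of the hull. It is optimal on a fraction $\delta^j$ of the contexts, and noticing this takes $\delta^{-2}$ pulls. Setting $T\delta^j=\delta^{-2}$ gives regret $T\delta^{j+1}=T^{1/(j+2)}$.

*(2) The price of an unknown rank:* A policy with polylogarithmic regret at one rank-$r$ matrix with an interior arm has regret nearly $\sqrt T$ at a nearby matrix of rank $r+1$. We determine the whole trade-off (Theorem 2). As a consequence, the OFUL algorithm [1] has regret $T^{1/(r+2)}$, up to logarithms, at a fixed matrix where HULL-Bandit has regret $O(\log T)$ (Corollary 1).

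*(3) Crowding:* If instead all $k$ arms are optimal with comparable probabilities, the coefficient of $\log T$ is at least of order $k^{(r+1)/(r-1)}$, even when the rank is known (Theorem 3).

Our upper bounds are sharp in $T$ only. Their constants depend on the matrix and can be exponential in $d$.

**Other related literature.** Polynomial rates caused by a weak margin condition appear in [7]. Ours have a different cause, since the usual margin condition holds uniformly near any matrix with distinct rows. Without arm optimality, OFUL has regret $\tilde O(\sqrt T)$. Combining its gap-dependent analysis [1] with the margin condition gives $\tilde O(T^{1/3})$, which corresponds to $j=1$. We know of no earlier result with the smaller exponents. Instance-optimal logarithmic regret for finitely many contexts is studied in [11], and $\sqrt T$ bounds for low-rank reward matrices in [12].

Adaptation is known to be costly for smoothness [9] and for model dimension [16]. It is essentially free when the low rank lies in the observed actions [6]. Optimism can miss the asymptotically optimal constant by any factor [13], and [15] gives a polynomial worst-case separation in a non-contextual problem. Our algorithm borrows forced sampling from [8, 4, 10], context-wise elimination from [14], and horizon-dependent confidence levels from [2, 3].

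**Organization.** Notation is in §2, the algorithm in §3, and examples in §4. The theorems are stated and proved in §5. The lemmas are proved in the appendix.

## 2 Setting and notation

Let $k,d\ge2$, and let $B^\star\in\mathbb R^{k\times d}$ have rows $B^\star_\kappa$. In round $t$, a policy sees a context $X_t$, pulls an arm $\pi_t\in[k]$, and observes $y_t=\langle B^\star_{\pi_t},X_t\rangle+\xi_t$. Policies may be randomized and may know $T$. The regret is
$$R_T(\pi,B^\star)=\sum_{t\le T}\mathbb E\Big[\max_\kappa\langle B^\star_\kappa-B^\star_{\pi_t},X_t\rangle\Big].$$

We write $|x|$ for the Euclidean norm, $|x|_M=(x^\top Mx)^{1/2}$, and $\|B\|=\max_\kappa|B_\kappa|$. The orthogonal projection onto $L$ is $P_L$, and $\operatorname{conv}B$ is the convex hull of the rows. The *signed gap* and the *protrusion* of arm $\kappa$ are
$$g^B_\kappa(x)=\max_{\ell\ne\kappa}\langle B_\ell-B_\kappa,x\rangle,\qquad \rho^B_\kappa=\operatorname{dist}\big(B_\kappa,\operatorname{conv}\{B_\ell:\ell\ne\kappa\}\big).$$
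We omit the superscript for $B^\star$. Pulling $\kappa$ at $x$ costs the positive part $g_\kappa(x)^+$.

The learner is told that the rank is at most $s$, where $1\le s\le d$. The choice $s=d$ gives the unstructured problem. A policy tailored to one matrix has no regret there, so we measure the difficulty of $B$ by the *local minimax regret*
$$\mathcal R_T(B,s,\varepsilon)=\inf_\pi\sup_{B^\star\in\mathcal N_s(B,\varepsilon)}R_T(\pi,B^\star),$$
where $\mathcal N_s(B,\varepsilon)=\{B^\star:\operatorname{rank}B^\star\le s,\ \|B^\star-B\|\le\varepsilon\}$.

**Definition 2.1 (Order).** Let $\operatorname{rank}B\le s$. Arm $\kappa$ is *dominated* if $\rho_\kappa^B=0$. It is *buried* if $\operatorname{conv}B$ has dimension $s$ and contains $B_\kappa$ in its relative interior. It is *critical* if it is dominated but not buried. The *order* $j(B,s)$ is the least $j\ge0$ such that some critical row lies in the convex hull of $j+1$ other rows. If no arm is critical, $j(B,s)=\infty$.

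**Definition 2.2.** A matrix of rank $r\ge1$ is *generic* if no row lies in the convex hull of $r$ or fewer other rows.

Suppose $B$ is generic and has a dominated arm. By Carathéodory's theorem, its hull has dimension $r$ and no dominated row lies in a proper face. Hence
$$j(B,r)=\infty,\qquad j(B,s)=r\quad\text{for all }s>r.\tag{1}$$

## 3 Algorithm

HULL-Bandit takes $T$, $s$ and a bound $b\ge1$ on $\|B^\star\|$. A short forced-sampling phase discards buried arms. If the remaining arms are clearly vertices, the algorithm becomes greedy. Otherwise it eliminates arms context by context.

**The forced-sampling tests.** A *pass* pulls every arm once. After $n$ passes, let $\bar B_\kappa$ be the average of $y_tX_t$ over the pulls of $\kappa$. Let $\tau=C_0\sqrt{(\log T)/n}$, with $C_0=C_0(k,d,b)$ from Lemma 1. Let the columns of $V\in\mathbb R^{d\times s}$ be the top $s$ right singular vectors of $\bar B$. Arm $\kappa$ is

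- *pruned* if $g^{\bar B}_\kappa(V\vartheta)\ge3\sqrt s\,\tau$ whenever $\|\vartheta\|_\infty=1$;
- *separated* if $\rho^{\bar B}_\kappa\ge6\tau$.

The first test consists of $2s$ linear programs. It is the only place where $s$ is used.

**The greedy procedure.** Suppose all arms in $\mathcal K$ are separated. For $\kappa\in\mathcal K$, choose a unit vector $z_\kappa$ with $g_\kappa^{\bar B}(z_\kappa)\le-6\tau$. Let $O_\kappa$ be the ball of radius $\tau/b$ around it, and let $\Gamma_\kappa=\mathbb E[XX^\top\mathbb I(X\in O_\kappa)]$. After $t$ rounds of the procedure, set
$$\hat B_\kappa=\frac1t\sum_{i\le t}y_i\,\Gamma_\kappa^{-1}X_i\,\mathbb I(X_i\in O_\kappa).$$
At a context $x\in O_\kappa$, pull $\kappa$. Elsewhere, pull the arm of $\mathcal K$ that maximizes $\langle\hat B_\kappa,x\rangle$. Initial estimates are zero, and ties are broken by index.

**Algorithm 1** Elimination procedure

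> Set $\mathcal C_0(x)=\mathcal K$ for all $x$. For epochs $m=0,1,\dots$:
>
> 1. For $n_m=2^m$ rounds, pull a uniformly random arm of $\mathcal C_m(X_t)$.
> 2. Using only the pulls of $\kappa$ in this epoch, set $\Sigma_\kappa=I+\sum X_tX_t^\top$ and $\hat B_\kappa=\Sigma_\kappa^{-1}\sum y_tX_t$.
> 3. Set $w_\kappa(x)=\beta_m|x|_{\Sigma_\kappa^{-1}}$, where $\beta_m=b+\sqrt d+\sqrt{2\log(kT/n_m)}$.
> 4. Let $\mathcal C_{m+1}(x)$ contain those $\kappa\in\mathcal C_m(x)$ with $\langle\hat B_\kappa,x\rangle+w_\kappa(x)\ge\max_{\ell\in\mathcal C_m(x)}\big(\langle\hat B_\ell,x\rangle-w_\ell(x)\big)$.

**Algorithm 2** HULL-Bandit

> For $n=1,\dots,\lceil\log^2T\rceil$, make one pass. After each pass with $n\ge\log T$:
>
> 1. Run the tests, and let $\mathcal K$ be the set of arms that are not pruned.
> 2. If every arm in $\mathcal K$ is separated, run the greedy procedure until time $T$.
>
> If the loop ends, run Algorithm 1 on $\mathcal K$ until time $T$.

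## 4 Examples

The rates in this section follow from Theorem 1. The smallest example has rows $-v,0,v$ in $\mathbb R^2$. Its local minimax regret is $\log T$ for $s=1$ and $T^{1/3}$ for $s=2$.

Next, place eight arms at the vertices of a cube in a three-dimensional subspace, and add a ninth.

| Position of the ninth arm | $s=3$ | $s\ge4$ |
|---|---|---|
| At a vertex | $T^{1/2}$ | $T^{1/2}$ |
| Inside an edge or a face diagonal | $T^{1/3}$ | $T^{1/3}$ |
| Elsewhere in a face | $T^{1/4}$ | $T^{1/4}$ |
| At a typical interior point | $\log T$ | $T^{1/5}$ |

A diagonal counts as an edge because a small perturbation can fold the face along it.

The simulations of [10] use $B^\star=UV^\top$, with the rows of $U$ drawn from the unit sphere in $\mathbb R^3$. No arm is then dominated. Had the rows been drawn from the unit ball, most arms would be dominated for large $k$, and the rate for every $s>3$ would be $T^{1/5}$.

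## 5 Analysis

The following assumptions hold throughout.

**Assumption 1 (Parameter set).** $\|B\|<b$. The radius $\varepsilon_0$ below is always less than $b-\|B\|$.

**Assumption 2 (Gaussian data).** The contexts are $\mathcal N(0,I_d)$ and the noise variables are $\mathcal N(0,1)$, all independent.

Unless stated otherwise, $T$ is sufficiently large. Constants $c,C>0$ may depend on $B,k,d,s,b,\varepsilon$, but not on $T$ or $B^\star$.

**Theorem 1.** *Let $\operatorname{rank}B\le s$ and $j=j(B,s)$. Put $\psi(T)=T^{1/(j+2)}$ if $j<\infty$, and $\psi(T)=\log T$ otherwise. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$,*
$$c\,\psi(T)\le\mathcal R_T(B,s,\varepsilon)\le\sup_{B^\star\in\mathcal N_s(B,\varepsilon)}R_T(\text{HULL-Bandit},B^\star)\le C\psi(T).$$

**Theorem 2.** *Let $B$ have rank $1\le r<d$ and row space $L$. Suppose $k_0\ge1$ arms satisfy $g_\kappa^B(x)\ge h|P_Lx|$ for all $x$, where $h>0$.*

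*(a) Let $T\ge k_0^{r+1}$, let $\pi$ be any policy, and let $R\ge\max\{1,R_T(\pi,B)\}$. Some $B'$, obtained by moving one row of $B$ by at most $\sqrt{k_0}\,T^{-1/(2r+2)}$, satisfies*
$$R^r\big(R+R_T(\pi,B')\big)^2\ge c\,k_0^{r+1}T.$$
*Here $c$ depends only on $r,h,b$.*

*(b) If $B$ is generic, there is $\varepsilon_0>0$ with the following property. For every $1\le R\le T^{1/(r+2)}$, some policy, which may depend on $B$, has regret at most $CR\log^2T$ on $\mathcal N_r(B,\varepsilon_0)$ and at most $C\sqrt{T/R^r}\log^{r+2}T$ on $\mathcal N_d(B,\varepsilon_0)$.*

By OFUL we mean the rule that maximizes $\langle\hat B_\kappa,x\rangle+\beta|x|_{\Sigma_\kappa^{-1}}$. Here $\hat B_\kappa$ and $\Sigma_\kappa$ are computed as in Algorithm 1 but from all past pulls, and $\beta^2=C_1\log T$ for a sufficiently large constant $C_1$.

**Corollary 1.** *If $B$ is generic, has rank $r<d$, and has a dominated arm, then*
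$$cT^{1/(r+2)}(\log T)^{-4/r}\le R_T(\mathrm{OFUL},B)\le CT^{1/(r+2)}\log^2T.$$

**Theorem 3.** *Let $B$ have rank $r\ge2$, and let $p_\kappa$ be the probability that $\kappa$ is the unique optimal arm. There is $c_r>0$, depending only on $r$, such that for every $\varepsilon>0$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(B,r,\varepsilon)}{\log T}\ge\frac{c_r}b\Big(\sum_{\kappa:\,p_\kappa>0}p_\kappa^{\frac{r-3}{2r-2}}\Big)^2.$$

If no arm is dominated, the square is at least $k^3$ for $r=2$ and equals $k^2$ for $r=3$. It is of order $k^{(r+1)/(r-1)}$ whenever all $p_\kappa\asymp1/k$. So for Gaussian contexts and fixed $r$ and $b$, the coefficient of $\log T$ cannot be linear in the number of such arms.

The proofs use five lemmas. From now on $Z$ is uniform on the unit ball of $\mathbb R^d$, independent of everything else, and $\mathbb E_Z$ averages over $Z$ alone.

**Lemma 1.** *Let $\operatorname{rank}B^\star\le s$.*

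*(a) For a suitable $C_0$, with probability at least $1-1/T$, every test is run with $\|\bar B-B^\star\|\le\tau$.*

*(b) On this event, every pruned arm is strictly suboptimal at almost every context.*

*(c) For each $B$ of rank at most $s$ there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $\|\bar B-B\|\le2\tau_0$, then the buried arms of $B$ are pruned and its undominated arms are separated.*

**Lemma 2.** *If $\|\bar B-B^\star\|\le\tau$, the greedy procedure loses at most $C\tau^{-2d-5}\log T$ in expectation against the best arm of $\mathcal K$ at each context.*

**Lemma 3.** *Let $j=j(B,s)<\infty$, and let $\kappa$ be an arm that is not buried in $B$. There is $\varepsilon_0>0$ such that, for $\|B^\star-B\|\le\varepsilon_0$ and $u>0$,*
$$\mathbb P(g_\kappa(Z)\le u)\le C(u+\rho_\kappa)^j.$$

The next lemma takes the place of arm optimality. It is uniform in the protrusion, which can be arbitrarily small near $B$.

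**Lemma 4.** *In the setting of Lemma 3, let $w$ be any seminorm and $A$ any measurable set. Put $v=\mathbb E_Z[w^2\mathbb I_A+(g_\kappa^-)^2\mathbb I_{A^c}]$, with all functions evaluated at $Z$. Then*
$$\mathbb E_Z\big[w\,\mathbb I_A\,\mathbb I(|g_\kappa|\le w)\big]\le Cv^{\frac{j+1}{j+2}}.$$

**Lemma 5.** *Let $\|B\|\le b$, let $L$ be a subspace of dimension $j\ge1$, and let $e\perp L$ be a unit vector. Let $O\subseteq\{y\in L^\perp:\langle e,y\rangle\ge\frac12\}$ have Gaussian measure $p>0$ in $L^\perp$. Suppose $k_0$ arms satisfy $g^B_\kappa(x)\ge h|P_Lx|$ everywhere and $g^B_\kappa\le0$ on $O$. Let $T\ge k_0^{j+1}$ and $R\ge\max\{1,R_T(\pi,B)\}$.*

*Then adding $\delta e$ to one row, for some $0<\delta\le\sqrt{k_0}\,T^{-1/(2j+2)}$, gives a matrix $B'$ with*
$$R^j\big(R+R_T(\pi,B')\big)^2\ge c(j,h,b,p)\,k_0^{j+1}T.$$

All lower bounds use the standard two-point argument. The Kullback–Leibler divergence between the laws of the first $t-1$ rounds under $B$ and $B'$ is $\frac12\mathbb E_B\sum_{i<t}\langle B_{\pi_i}-B'_{\pi_i},X_i\rangle^2$. If it is at most $\frac12$, Pinsker's inequality shows that the two laws share mass at least $\frac12$. The context $X_t$ is independent of the past. So for any set $G$, the two expected losses in round $t$ on $\{X_t\in G\}$ sum to at least
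$$\tfrac12\,\mathbb E\Big[\mathbb I(X\in G)\min_\kappa\big(g^B_\kappa(X)^++g^{B'}_\kappa(X)^+\big)\Big].\tag{2}$$

*Proof of Theorem 1, upper bound.* Take $\varepsilon_0\le\tau_0$, and small enough for Lemma 3 if $j<\infty$. The event in Lemma 1(a) is determined when forced sampling ends, and its complement contributes $O(1)$ to the regret. We work on this event.

If $j=\infty$, every arm of $B$ is buried or undominated. By Lemma 1(c), the greedy procedure starts no later than the first test with $\tau\le\tau_0$. It therefore starts after $O(\log T)$ rounds, with $\tau\ge c$. Lemmas 1(b) and 2 give regret $O(\log T)$.

Now let $j<\infty$ and $\alpha=\frac{j+1}{j+2}$. Forced sampling costs $O(\log^2T)$. If the greedy procedure is run, its cost is polylogarithmic, because $\tau\ge c/\sqrt{\log T}$. It remains to analyze Algorithm 1. When it starts, $\tau\le\tau_0$, so $\mathcal K$ contains no buried arm of $B$.

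Condition on the past and on the contexts and actions of epoch $m$. Then $\Sigma_\kappa^{-1/2}\sum\xi_tX_t$ is a centered Gaussian vector with covariance at most $I$. The ridge bias has $\Sigma_\kappa$-norm at most $b$. By Gaussian concentration, except with probability $n_m/T$,
$$|\langle\hat B_\kappa-B^\star_\kappa,x\rangle|\le w_\kappa(x)\quad\text{for all }\kappa\in\mathcal K\text{ and all }x.\tag{3}$$
Let $G_m$ be the event that (3) holds in all epochs before $m$. On $G_m$, the set $\mathcal C_m(x)$ contains every optimal arm, for almost every $x$. Define
$$D_m=\mathbb E_Z\max_{\kappa\in\mathcal C_m(Z)}g_\kappa(Z)^+.$$
The candidate sets are invariant under positive scaling of $x$. Hence a round of epoch $m$ costs at most $CD_m$ in conditional expectation.

We bound $D_{m+1}$ on $G_{m+1}$. Let $\kappa\in\mathcal C_{m+1}(z)$ have gap $\Delta>0$, and let $\ell$ be optimal at $z$. Step 4 and (3) give $\Delta\le2w_\kappa(z)+2w_\ell(z)$. Also $g_\kappa(z)=\Delta$ and $-\Delta\le g_\ell(z)\le0$. So the arm $i\in\{\kappa,\ell\}$ with the larger width satisfies $|g_i(z)|\le\Delta\le4w_i(z)$.

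Put $A_i=\{z:i\in\mathcal C_m(z)\}$. Outside $A_i$ we have $g_i^-=0$ almost everywhere. Lemma 4, applied to $4w_i$, gives
$$D_{m+1}\le\sum_{i\in\mathcal K}\mathbb E_Z\big[4w_i\,\mathbb I_{A_i}\mathbb I(|g_i|\le4w_i)\big]\le C\sum_{i\in\mathcal K}\big(\mathbb E_Z[w_i^2\mathbb I_{A_i}]\big)^\alpha.$$

Given the past, the pairs $(X_t,\pi_t)$ of the epoch are i.i.d. Add one more copy $(X,\pi)$, and put $q=|X|^2_{\Sigma_i^{-1}}\le|X|^2$. The ridge leverages of the $n_m+1$ vectors $X_t\mathbb I(\pi_t=i)$ sum to at most $d$. By exchangeability and the Sherman–Morrison formula,
$$\frac d{n_m+1}\ge\mathbb E\Big[\frac q{1+q}\mathbb I(\pi=i)\Big]\ge\frac1k\,\mathbb E\Big[\frac{q\,\mathbb I_{A_i}(X)}{1+|X|^2}\Big]\ge c\,\mathbb E\big[|Z|^2_{\Sigma_i^{-1}}\mathbb I_{A_i}(Z)\big].\tag{4}$$
The last step uses the independence of $|X|$ and $X/|X|$. Jensen's inequality now yields
$$\mathbb E[D_{m+1}\mathbb I_{G_{m+1}}]\le C(\beta_m^2/n_m)^\alpha.$$

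The candidate sets are nested. So if (3) first fails in epoch $m$, all later rounds together cost at most $CTD_m$. This failure has conditional probability at most $n_m/T$. The regret of Algorithm 1 is therefore at most
$$C\sum_{n_m\le T}n_m\mathbb E[D_m\mathbb I_{G_m}]\le C+C\sum_{n_m\le T}n_m^{1/(j+2)}\Big(1+\log\frac T{n_m}\Big)\le CT^{1/(j+2)}.\qquad\square$$

*Proof of Theorem 1, lower bound.* First let $j<\infty$. Choose a critical arm $\kappa$ and a set $S$ of $j+1$ other arms whose hull contains $B_\kappa$. By minimality, the rows in $S$ form a simplex with $B_\kappa$ in its relative interior. Let $L=\operatorname{span}\{B_\ell-B_\kappa:\ell\in S\}$, which has dimension $j$.

Let $W$ be an $s$-dimensional subspace containing all rows. Since $\kappa$ is not buried, some unit $e\in W$ satisfies $\langle B_\kappa,e\rangle=\max_\ell\langle B_\ell,e\rangle$. Necessarily $e\perp L$. Obtain $B^\circ$ by adding $\varepsilon e/2$ to the rows in $S\cup\{\kappa\}$. Near $e$, these arms now beat all others. Hence $g_\kappa^{B^\circ}=0$ on a small ball $O$ of $L^\perp$ around $e$. Adding a further small multiple of $e$ to row $\kappa$ keeps the matrix in $\mathcal N_s(B,\varepsilon)$.

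If $j\ge1$, the arms in $S$ give $g_\kappa^{B^\circ}(x)\ge h|P_Lx|$ for some $h>0$. Let $R$ be the larger of $1$ and the worst regret of $\pi$ on $\mathcal N_s(B,\varepsilon)$. Lemma 5, applied to $B^\circ$, gives $4R^{j+2}\ge cT$.

If $j=0$, add $\pm\delta e$ to row $\kappa$ of $B^\circ$, with $\delta=1/(2\sqrt T)$. The divergence between the two matrices is at most $\frac12$. The minimum in (2) is at least $\delta/2$ on $O$. The two regrets thus sum to at least $c\sqrt T$.

Finally let $j=\infty$. Then two rows differ. Let $P$ project onto a two-dimensional subspace containing their difference, and let $Q_\theta$ rotate this subspace by the angle $\theta$. For a small $\theta_0$ and all $\theta\in[0,2\theta_0]$, we have $BQ_\theta\in\mathcal N_s(B,\varepsilon)$. Define the convex function
$$f(a)=\mathbb E\max_\kappa\langle B_\kappa,\,aPX+(I-P)X\rangle.$$
The maximum is not affine in $PX$, so strict Jensen gives $f(1)>f(0)$.

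Compare $BQ_\theta$ and $BQ_{\theta+\eta}$ in round $t$, where $\eta=1/(b\sqrt{dt})\le\theta_0$. The divergence is at most $\frac12$. We have
$$Q_\theta+Q_{\theta+\eta}=2\big(\cos(\eta/2)P+I-P\big)Q_{\theta+\eta/2}.$$
By rotation invariance, (2) with $G=\mathbb R^d$ equals
$$f(1)-f(\cos(\eta/2))\ge(1-\cos(\eta/2))\,(f(1)-f(0))\ge c/t.$$
Averaging over $\theta\in[0,\theta_0]$ and summing over $t$ gives $c\log T$. $\square$

*Proof of Theorem 2.* Part (a) is Lemma 5 with $O=\{y\in L^\perp:\langle e,y\rangle\ge\frac12\}$.

For (b), let $\mathcal K$ be the undominated arms of $B$. Fix $r$ of them with linearly independent rows, and let $P^\star$ project onto the span of the same rows of $B^\star$. Put $\nu=\max_\ell|(I-P^\star)B^\star_\ell|$, which vanishes if $B^\star$ has rank $r$.

The policy runs the greedy procedure on $\mathcal K$ with $\bar B=B$ and a small constant $\tau$. We take $\varepsilon_0$ much smaller than $\tau$. By Lemma 2, this loses $O(\log T)$ against $\mathcal K$. Every $\kappa\notin\mathcal K$ is interior to $\operatorname{conv}B$, so
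$$\max_{\ell\in\mathcal K}\langle B^\star_\ell-B^\star_\kappa,x\rangle\ge c|P^\star x|-2\nu|x|.$$
Ignoring these arms therefore costs at most $C\nu^{r+1}$ per round.

The policy also tests whether $\nu=0$. For each power of two $n\ge R\log^2T$, rounds $n+1,\dots,2n$ form a block. Let $\hat P$ be the plug-in estimate of $P^\star$ at the start of the block, and let $\theta=(R/n)^{1/(r+1)}$. When $X_t$ lies outside the balls $O_\kappa$ and $|\hat PX_t|\le\theta$, the policy *probes* by pulling a uniformly random arm of $[k]$. Probes do not affect the greedy estimates. Put $p=\mathbb P(|\hat PX|\le\theta)\asymp\theta^r$ and
$$S_\ell=\frac k{np}\sum_{\text{probes of }\ell\text{ in the block}}y_t(I-\hat P)X_t.$$

Bernstein's inequality gives $\|\hat P-P^\star\|_{\rm op}\le C\sqrt{(\log T)/n}$, except with probability $T^{-2}$. In that case $\{|\hat Px|\le\theta\}$ misses the balls, because $|P_Lx|\ge2\tau/b$ on them. Since $(I-\hat P)X$ is independent of $\hat PX$, the mean of $S_\ell$ is $(I-\hat P)B^\star_\ell$. Each round's contribution to the sum has $q$-th moment at most $p\,q!\,C^q$, and $n\theta^r\ge1$. A second use of Bernstein's inequality gives, except with probability $T^{-2}$,
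$$\Big|\max_\ell|S_\ell|-\nu\Big|\le\delta_n:=\frac{C\log T}{\sqrt{n\theta^r}}.$$
The exceptional events cost $O(1)$ in total. If $\max_\ell|S_\ell|>\delta_n$, the policy switches to HULL-Bandit with $s=d$.

A probe costs at most $2b|P^\star X|+2\nu|X|$, and $\theta\ge n^{-1/2}$. So the probes of a block cost at most $C(R\sqrt{\log T}+n\theta^r\nu)$. All rounds up to the end of the first block cost $O(R\log^2T)$. If $\nu=0$, no switch occurs, and the first bound follows.

In general, every later block before a switch has $\nu\le2\delta_{n/2}\le C\delta_n$. For such a block,
$$n\nu^{r+1}\le C\sqrt{n/R^r}\log^{r+1}T,\qquad n\theta^r\nu\le CT^{1/(r+2)}\log T.$$
After a switch, the regret is $O(T^{1/(r+2)})$ by (1) and Theorem 1. Since $R\le T^{1/(r+2)}\le\sqrt{T/R^r}$, summing over the blocks proves the second bound. $\square$

*Proof of Corollary 1.* By [1, Theorem 2], for each arm and with probability at least $1-\delta$,
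$$|\hat B_\kappa-B^\star_\kappa|_{\Sigma_\kappa}\le b+\sqrt{\log\det\Sigma_\kappa+2\log(1/\delta)}$$
at all times. Also $\sum_t|X_t|^2\le dT^2$ with probability at least $1-1/T$. So the radius $\beta$ is valid for all arms and times, except with probability $2/T$.

Fix a round in which it is valid, and put $w_\kappa(x)=2\beta|x|_{\Sigma_\kappa^{-1}}$. Let $\pi(x)$ be the chosen arm and $A_\kappa=\{x:\pi(x)=\kappa\}$. By optimism, the loss at $x$ is at most $w_{\pi(x)}(x)$. Outside $A_\kappa$, this loss is at least $g_\kappa^-(x)$. No arm of $B$ is buried for $s=d$. Lemma 4 with $j=r$ therefore bounds the expected loss of the round by $Cv_t^{(r+1)/(r+2)}$, where $v_t=\mathbb E_Z[w_{\pi(Z)}(Z)^2]$.

Put $q_t=|X_t|^2_{\Sigma_{\pi_t}^{-1}}$. As in (4),
$$\sum_t\mathbb Ev_t\le C\beta^2\,\mathbb E\sum_t\frac{q_t}{1+q_t}\le C\beta^2\,\mathbb E\sum_\kappa\log\det\Sigma_\kappa\le C\log^2T,$$
with the determinants taken after round $T$. By Jensen's inequality, the regret is at most $CT^{1/(r+2)}\log^2T$ on all of $\mathcal N_d(B,\varepsilon_0)$. Inserting this into Theorem 2(a), with $R=\max\{1,R_T(\mathrm{OFUL},B)\}$, gives the lower bound. $\square$

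*Proof of Theorem 3.* By Theorem 1 we may assume $j(B,r)=\infty$. We perturb rows only within the row space, so we may take $d=r$. In this proof, $c$ depends only on $r$, and sums run over undominated arms.

The optimal regions are polyhedral cones. For adjacent cones, let $F_{\kappa\ell}$ be the common facet and $a_{\kappa\ell}=|B_\kappa-B_\ell|$. Let $\gamma_{\kappa\ell}=\int_{F_{\kappa\ell}}\varphi$, where $\varphi$ is the Gaussian density, and put $H_\kappa=\sum_\ell\gamma_{\kappa\ell}/a_{\kappa\ell}$.

Choose a compact set $F'_{\kappa\ell}$ in the relative interior of each facet, carrying at least half of $\int_{F_{\kappa\ell}}|z|^2\varphi=(r-1)\gamma_{\kappa\ell}$. Thicken these sets in the normal direction to disjoint slabs, so thin that $\varphi$ varies by at most a factor of two across them. No arm is critical, so on a thin enough slab $\kappa$ and $\ell$ beat all other arms by a positive margin. For each $\kappa$, some coordinate vector $u_\kappa$ satisfies
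$$\sum_\ell a_{\kappa\ell}^{-1}\int_{F'_{\kappa\ell}}\langle u_\kappa,z\rangle^2\varphi\ge cH_\kappa.$$

Consider the matrices with rows $B_\kappa+\theta_\kappa u_\kappa$, where each $\theta_\kappa\in[0,\theta_0]$ and $\theta_0$ is small. We may assume the regret is at most $\log^2T$ at all of them. For $\zeta>0$,
$$|x|^2\mathbb I(\pi=\kappa)\le|x|^2\mathbb I(g_\kappa(x)\le\zeta|x|^2)+\zeta^{-1}g_\kappa(x)^+\mathbb I(\pi=\kappa).$$
The mean of the first term on the right tends to $rp_\kappa$ as $\zeta,\theta_0\to0$. Hence $\mathbb E\sum_{i<t}|X_i|^2\mathbb I(\pi_i=\kappa)\le2rp_\kappa t$ for $t\ge\sqrt T$. So (2) applies when $\theta_\kappa$ alone is increased by $\eta=(2rp_\kappa t)^{-1/2}$.

Consider the normal line through $z\in F'_{\kappa\ell}$. Under either matrix, the reward difference between $\kappa$ and $\ell$ is affine on this line, with slope in $[a_{\kappa\ell}/2,2a_{\kappa\ell}]$ and a zero inside the slab. Let $z'$ be the zero under the first matrix. The two zeros are at least $\eta|\langle u_\kappa,z'\rangle|/(2a_{\kappa\ell})$ apart, and between them the two differences have opposite signs. The minimum in (2) therefore has line integral at least $\eta^2\langle u_\kappa,z'\rangle^2/(32a_{\kappa\ell})$.

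Since $z'\to z$ uniformly as $\theta_0\to0$, the bound (2) on the slabs of $\kappa$ is at least $cH_\kappa/(p_\kappa t)$. Average over $\theta$, then sum over $\kappa$ and over $t\ge\sqrt T$. Each slab is counted twice, so the average regret is at least $c\log T\sum_\kappa H_\kappa/p_\kappa$.

The divergence theorem gives
$$\sum_{\kappa,\ell}\gamma_{\kappa\ell}a_{\kappa\ell}=2\,\mathbb E\max_\kappa\langle B_\kappa,X\rangle\le2b\sqrt r.$$
Each cone has $p_\kappa\le\frac12$, so the isoperimetric inequality on the sphere gives $\sum_\ell\gamma_{\kappa\ell}\ge c\,p_\kappa^{(r-2)/(r-1)}$. By Cauchy–Schwarz,
$$2b\sqrt r\sum_\kappa\frac{H_\kappa}{p_\kappa}\ge\Big(\sum_{\kappa,\ell}\frac{\gamma_{\kappa\ell}}{\sqrt{p_\kappa}}\Big)^2\ge c\Big(\sum_\kappa p_\kappa^{\frac{r-3}{2r-2}}\Big)^2.\qquad\square$$

## Appendix: Proofs of the lemmas

*Proof of Lemma 1.* (a) In a forced pull of $\kappa$, the vector $y_tX_t$ has mean $B^\star_\kappa$ and sub-exponential coordinates with norm $O(b)$. Apply Bernstein's inequality for each $n\ge\log T$ and take a union bound.

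(b) If $\kappa$ is pruned and $\|\vartheta\|_\infty=1$, then $g_\kappa(V\vartheta)\ge3\sqrt s\,\tau-2\tau|\vartheta|>0$. In particular, $B^\star V$ is injective. Since $\operatorname{rank}B^\star\le s$, the matrices $B^\star V$ and $B^\star$ have the same range. So each $x$ with $B^\star x\ne0$ has $B^\star x=B^\star V\vartheta$ for some $\vartheta\ne0$. For such $x$, we get $g_\kappa(x)=g_\kappa(V\vartheta)>0$.

(c) If $\kappa$ is buried, the row space $W$ of $B$ has dimension $s$, and $g_\kappa^B(x)\ge h|P_Wx|$ for some $h>0$. The span of $V$ tends to $W$ as $\bar B\to B$. For small $\tau_0$ and $\|\vartheta\|_\infty=1$, we therefore have $g_\kappa^{\bar B}(V\vartheta)\ge h/2\ge3\sqrt s\,\tau$. If $\kappa$ is undominated, then $\rho^{\bar B}_\kappa\ge\rho_\kappa^B-4\tau_0\ge6\tau$ for small $\tau_0$. $\square$

*Proof of Lemma 2.* We have $g_\kappa(z_\kappa)\le-4\tau$. So the rows in $\mathcal K$ are at least $4\tau$ apart, $\tau\le b/2$, and $g_\kappa\le-2\tau$ on $O_\kappa$. In particular, the balls are disjoint, and $\hat B_\kappa$ is an average of i.i.d. unbiased terms. Since $\Gamma_\kappa\succeq c\tau^{d+2}I$, the largest row error $\eta$ after $t$ rounds satisfies $\mathbb E\eta^2\le C\tau^{-2d-4}/t$.

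Choosing $\kappa$ over a better arm $\ell\in\mathcal K$ requires $0<\langle B^\star_\ell-B^\star_\kappa,X\rangle\le2\eta|X|$. Given the past, this inequality depends only on $X/|X|$ and has probability at most $C\eta/\tau$. The round thus costs at most $C\eta^2/\tau$. Sum over $t$. $\square$

*Proof of Lemma 3.* The claim is trivial if $j=0$. It is also trivial if $\kappa$ is undominated in $B$, since then $\rho_\kappa\ge c$. So let $\kappa$ be critical and $j\ge1$.

Let $\sum_{\ell\ne\kappa}\lambda_\ell B^\star_\ell$ be a convex combination nearest to $B^\star_\kappa$. Let $M$ have rows $\lambda_\ell(B^\star_\ell-B^\star_\kappa)$. Suppose $|z|\le1$ and $g_\kappa(z)\le u$. Then $(Mz)_\ell\le\lambda_\ell u$ for each $\ell$, and $\sum_\ell(Mz)_\ell\ge-\rho_\kappa$. Hence $\|Mz\|_\infty\le u+\rho_\kappa$.

It suffices to show that the $j$-th singular value of $M$ is at least some $c>0$. Indeed, a $j$-dimensional projection of $z$ then has norm at most $C(u+\rho_\kappa)$, which has the claimed probability.

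Suppose instead that this singular value tends to zero along a sequence $B^\star\to B$. Pass to a subsequence on which $\lambda$ converges. The limit of $M$ has rank less than $j$, and its rows sum to zero. So $B_\kappa$ is a convex combination of other rows that lie in an affine space of dimension less than $j$. By Carathéodory's theorem, $j$ of them suffice. This contradicts the definition of $j$. $\square$

*Proof of Lemma 4.* Write $g=g_\kappa$ and $\rho=\rho_\kappa$, and let $J$ be the left side. We first show that
$$J\le Cv/\rho\qquad\text{if }\rho>0.\tag{5}$$
Choose a unit vector $e$ with $g(e)=-\rho$. Put $K(u)=\{z:|z|\le1,\ g(z)\le u\}$ and $F(u)=\mathbb P(Z\in K(u))$. By convexity,
$$(1-\lambda)e+\lambda K(u)\subseteq K\big(\lambda u-(1-\lambda)\rho\big)\qquad(0\le\lambda\le1).\tag{6}$$
For $0<u\le\rho$, the choice $\lambda=(\rho-u)/(\rho+u)$ gives $F(-u)\ge\lambda^dF(u)$. The set $\{g=-u\}$ is null, so
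$$\mathbb P(|g(Z)|\le u)\le2d\,(u/\rho)\,F(\rho).\tag{7}$$

Let $K_0=K(-\rho/2)$, which contains $e$. Let $w$ attain its maximum $\mu$ over $K_0$ at $y$. Taking $\lambda=\frac14$ in (6) gives $K(\rho)\subseteq4K_0-3e$. Thus $F(\rho)\le4^dF(-\rho/2)$, and $w\le7\mu$ on $K(\rho)$.

On the set $\frac34y+\frac14K_0\subseteq K_0$, we have both $w\ge\mu/2$ and $g^-\ge\rho/2$. This set contributes to $v$ whether or not its points lie in $A$. With $\bar u=\min\{\rho,7\mu\}$, we obtain
$$v\ge16^{-d}F(\rho)\,(\bar u/14)^2.\tag{8}$$
The part of $J$ where $w>\rho$ is at most $v/\rho$. On the remaining part, $Z\in K(\rho)$, so $|g|\le w\le\bar u$. By (7) and (8), this part is at most $2d\bar u^2F(\rho)/\rho\le Cv/\rho$. This proves (5).

If $v=0$, then $J=0$. Otherwise put $u=v^{1/(j+2)}$. If $\rho>u$, the lemma follows from (5). If $\rho\le u$, split according to whether $w>u$. Lemma 3 then gives
$$J\le v/u+u\,\mathbb P(g(Z)\le u)\le Cu^{j+1}.\qquad\square$$

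*Proof of Lemma 5.* Constants here depend only on $j,h,b,p$. For each of the $k_0$ arms, put $I_\kappa=\mathbb E_B\sum_t\langle e,X_t\rangle^2\mathbb I(\pi_t=\kappa)$. For $\theta>0$,
$$\langle e,x\rangle^2\le\langle e,x\rangle^2\,\mathbb I\big(|P_Lx|\le\theta\langle e,x\rangle^2\big)+\frac{g_\kappa^B(x)}{h\theta}.$$
Since $P_LX$ is independent of $\langle e,X\rangle$, the first term on the right has mean at most $C\theta^j$. Take $\theta=(R/T)^{1/(j+1)}$. For some $C_2\ge1$,
$$\sum_\kappa I_\kappa\le CT\theta^j+\frac R{h\theta}\le N:=C_2(TR^j)^{1/(j+1)}.$$
Choose $\kappa$ with $I_\kappa\le N/k_0$, and add $\delta e$ to its row, where $\delta=\sqrt{k_0/N}\le1$. The divergence between $B$ and $B'$ is at most $\frac12$. Let
$$G=\Big\{x:\ x-P_Lx\in O,\ \ \frac\delta{16b}\le|P_Lx|\le\frac\delta{8b}\Big\},$$
so that $\mathbb P(X\in G)\ge c\delta^j$. On $G$, pulling $\kappa$ costs at least $h\delta/(16b)$ under $B$. Pulling any other arm costs at least $\delta/4$ under $B'$, because
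$$g_\kappa^{B'}(x)\le2b|P_Lx|-\delta/2\le-\delta/4.$$
Summing (2) over $t$ gives
$$R+R_T(\pi,B')\ge cT\delta^{j+1}\ge c\big(k_0^{j+1}T/R^j\big)^{1/2}.\qquad\square$$
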